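# Efficiency bounds for generating function estimators of the Luria-Delbrück distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Luria-Delbrück distribution has two parameters, the mean number of mutations $\alpha$ and the relative fitness $\rho$. Hamon and Ycart estimate them from the empirical probability generating function at three points. We determine how much can be gained with $k$ points. For fixed $(\alpha,\rho)$, consider the consistent estimators that are differentiable functions of $k$ real or complex values of the empirical generating function. Their smallest loss of asymptotic efficiency for $\rho$ has exact order $k^{-\rho/2}\exp(-2\pi\sqrt{\rho k})$. The same holds for $\alpha$, except possibly at isolated values of $\alpha$. The exact order is also found when $\rho$ is known; its exponent is discontinuous at $\rho=1/2$. Finally, if real points are chosen in advance to serve all $\rho\in[\rho_1,\rho_2]$, then matching the optimal exponent multiplies their number asymptotically by exactly $1+\frac14\log(\rho_2/\rho_1)$. Rescaling the data by a fixed quantile does not reduce that factor.

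## 1. Introduction

Since Luria and Delbrück (1943), mutation rates have been measured by counting resistant cells in parallel cultures. In the models that go back to Lea and Coulson (1949) (see Zheng (1999) for a review), the counts $X_1,\dots,X_n$ are a sample of the distribution LD$(\alpha,\rho)$. Its probability generating function is
$$
g(z)=\exp\big(\alpha(h(z)-1)\big),\qquad h(z)=\rho z\int_0^1\frac{v^\rho}{1-z+zv}\,dv .
$$
Here $\alpha>0$ is the mean number of mutations. The relative fitness $\rho>0$ is also the tail exponent.

Large counts make the likelihood hard to compute. Hamon and Ycart (2012), following Rémillard and Theodorescu (2000), therefore proposed Generating Function (GF) estimators, which use
$$
\hat g_n(z)=\frac1n\sum_{i=1}^n z^{X_i}
$$
at three points only. They selected the points by simulation, as a compromise over $0.5\le\rho\le2$. Each point $z$ is then replaced by $z^{1/b}$, where $b$ is a sample quantile. In their experiments the precision was close to that of maximum likelihood. The method has since been extended by Ycart (2013, 2014) and implemented by Mazoyer et al. (2017).

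Our objective is to find how far it can be improved by using more points, better points, and a better way of combining them. The framework is the following:

- a set $Z=\{z_1,\dots,z_k\}$ of *nodes* is given in the closed unit disc of $\mathbb C$;
- a *GF estimator* of a parameter $\tau\in\{\alpha,\rho\}$ is a real statistic $H(\hat g_n(z_1),\dots,\hat g_n(z_k))$;
- it is consistent: $H(g(z_1),\dots,g(z_k))=\tau$ for all values of the unknown parameters near the true ones;
- $H$ is differentiable, in the real sense, at the true value of $(g(z_1),\dots,g(z_k))$;
- the *efficiency* is the Cramér-Rao bound divided by the asymptotic variance as $n\to\infty$;
- the *loss* of $Z$ is $1$ minus the supremum of the efficiencies, and equals $1$ if there is no GF estimator.

Some regularity of $H$ is necessary, because the value of $\hat g_n$ at one transcendental point determines the empirical distribution. Rescaling by a positive quantile fits the framework. Indeed, a sample quantile of integer data is eventually constant, unless its level is a value of the distribution function.

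Let $\delta_\rho(Z)$ and $\delta_\alpha(Z)$ be the losses when both parameters are unknown, and $\delta_{\alpha|\rho}(Z)$ the loss for $\alpha$ when $\rho$ is known. Their infima over all sets of at most $k$ nodes are denoted by $\delta^*_\rho(k)$, $\delta^*_\alpha(k)$ and $\delta^*_{\alpha|\rho}(k)$. In these infima the nodes may depend on the true parameters. Let $I$ be the Fisher information matrix, with off-diagonal entry $I_{\alpha\rho}$. We write $\lesssim$ for an inequality up to a constant factor, and $\asymp$ when it holds both ways.

**Theorem 1.1.** *Fix $\alpha,\rho>0$. The following hold for all $k\ge1$, with constants depending on $(\alpha,\rho)$. The upper bounds are attained with nodes in $(0,1)$.*

1. *For the fitness,*
$$
\delta^*_\rho(k)\asymp k^{-\rho/2}\exp\big(-2\pi\sqrt{\rho k}\big).
$$
2. *The loss $\delta^*_\alpha(k)$ satisfies the same upper bound. It satisfies the same lower bound if $I_{\alpha\rho}\neq0$. For each $\rho$, this condition excludes at most finitely many $\alpha$ in any bounded interval.*
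3. *When the fitness is known,*
$$
\delta^*_{\alpha|\rho}(k)\asymp k^{\lambda-\rho/2}\exp\big(-2\pi\sqrt{(\rho+2\beta)k}\big),
$$
*where*
$$
(\beta,\lambda)=\begin{cases}(\rho,0)&\text{if }\rho<1,\ \rho\ne1/2,\\ (1,1)&\text{if }\rho=1,\\ (1,0)&\text{if }\rho>1\text{ or }\rho=1/2.\end{cases}\tag{1.1}
$$

The second result gives the cost of a compromise over a range of fitnesses. For $Z\subset(0,1)$, let $Z^{1/b}=\{z^{1/b}:z\in Z\}$.

**Theorem 1.2.** *Let $0<\rho_1\le\rho_2$ and $\Lambda=1+\frac14\log(\rho_2/\rho_1)$.*

1. *Let $\Lambda'>\Lambda$. There are sets $Z_k$ of at most $k$ nodes in $(0,1)$, depending only on $k,\rho_1,\rho_2,\Lambda'$, with the following property. For each $\alpha>0$ and $\rho\in[\rho_1,\rho_2]$, both $\delta_\rho(Z_k)$ and $\delta_\alpha(Z_k)$ are at most $\exp(-2\pi\sqrt{\rho k/\Lambda'})$ for $k$ large enough.*
2. *Let $0<\Lambda'<\Lambda$ and $\alpha>0$, and let $b$ be any positive function on $[\rho_1,\rho_2]$. There is a finite set $\mathcal R\subset[\rho_1,\rho_2]$ such that, for all large $k$ and every set $Z$ of $k$ nodes in $(0,1)$,*
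$$
\delta_\rho\big(Z^{1/b(\rho)}\big)>\exp\big(-2\pi\sqrt{\rho k/\Lambda'}\big)\quad\text{for some }\rho\in\mathcal R .
$$
*The same holds for $\delta_\alpha$ if $\alpha$ lies outside a countable set.*

These results have three consequences for the estimation of $\rho$.

1. No finite set of nodes is fully efficient. As $\epsilon\to0$, the number of nodes needed for efficiency $1-\epsilon$ is equivalent to $\log^2(1/\epsilon)/(4\pi^2\rho)$. Complex nodes, including values of the empirical characteristic function, can improve the optimal loss by a constant factor at most.
2. The best $k$ nodes lose as much information, up to constants, as Winsorizing the sample at level $\sqrt k\,\exp(2\pi\sqrt{k/\rho})$ (see section 2).
3. On the range $[0.5,2]$ considered by Hamon and Ycart, $\Lambda\simeq1.35$. Fixed tuning thus costs asymptotically 35% more nodes, with or without rescaling.

The constants in Theorem 1.1 are not computed, and no uniformity in $\alpha$ is claimed. In particular the theorem gives no numerical value for the loss at $k=3$.

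Feuerverger and McDunnough (1981, 1984) showed that transform estimators can reach arbitrarily high efficiency on suitable finite grids. Carrasco and Florens (2000) treated a continuum of moment conditions. We know of no earlier sharp rate in the number of nodes for a heavy tailed family.

The closest mathematical work is in approximation theory. Root-exponential rates go back to Newman (1964), and Andersson (1980, 1994) obtained exact orders for quadrature and rational approximation in Hardy spaces. Braess and Hackbusch (2005) studied uniform approximation of $1/x$ on a half-line by exponential sums. The sharp rate for negative powers is obtained in the recent preprint *Sharp Gaussian approximation on the line* (2026). We borrow three devices from this field:

- Newman's logarithmic integral, with squared Blaschke products as test functions;
- the contour analysis of the trapezoidal rule (see Trefethen and Weideman (2014));
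- a linearly tapered density of nodes (see Trefethen, Nakatsukasa and Weideman (2021)).

Those results do not apply directly here. The functions to approximate are ratios of sequences with no closed form, and the norm is a weighted $\ell^2$ norm on the integers. In Theorem 1.2, one set of nodes must also serve a continuum of such norms.

Section 2 reduces the statistical problem to an approximation problem. The score functions are described in section 3. The lower bounds are proved in section 4, and the nodes are constructed in section 5. An oscillatory integral is estimated in the appendix.

## 2. Generating Function estimators

Let $q_x>0$, $x\ge0$, be the probabilities of the LD$(\alpha,\rho)$. The scores are $s_\alpha(x)=\partial_\alpha\log q_x$ and $s_\rho(x)=\partial_\rho\log q_x$. Set $\|f\|^2=\sum_xq_x|f(x)|^2$. Let $\mathcal V_Z$ be the real span of the sequences $1$, $\operatorname{Re}z^x$ and $\operatorname{Im}z^x$ for $z\in Z$, and let $d(f,Z)$ be the distance from $f$ to $\mathcal V_Z$. Constants never depend on $k$ or $Z$.

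A *sector* is a set $\{0<|t|<t_1,\ |\arg t|<\phi_1\}$ with $t_1<1/2$ and $\pi/2<\phi_1<\pi$. Let $\beta\ge0$ and $\lambda\in\{0,1\}$, with $\lambda=0$ if $\beta=0$. A real sequence $f$ has *type* $(\beta,\lambda)$ if, for some $c>0$ and $0<t_0<t_1$,
$$
f(x)=\text{const}+\int_0^{t_0}(e^{-tx}-1)\,m(t)\,\frac{dt}t+O(e^{-cx}),\tag{2.1}
$$
where $m$ is analytic in a sector, real on the real axis, and $|m(t)|\lesssim|t|^\beta\log^\lambda(1/|t|)$. The type is *exact* if $m(t)/(t^\beta\log^\lambda(1/t))$ has a nonzero limit as $t\downarrow0$. The value $t_0$ can be decreased at will.

**Proposition 2.1.**

1. *As $x\to\infty$, $q_x\sim\alpha\rho\Gamma(1+\rho)x^{-1-\rho}$, and both $s_\alpha(x)$ and $s_\rho(x)+\log x$ converge.*
2. *The score $s_\rho$ has exact type $(0,0)$. The score $s_\alpha$ has the exact type given by (1.1).*
3. *For each $\rho$, the function $\alpha\mapsto I_{\alpha\rho}$ has finitely many zeros in any bounded interval.*

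**Proposition 2.2.** *Let $\mathcal E_k=k^{\lambda-\rho/2}\exp(-2\pi\sqrt{(\rho+2\beta)k})$, and let $k$ be large.*

1. *If $f$ has exact type $(\beta,\lambda)$, then $d(f,Z)^2\gtrsim\mathcal E_k$ for every set $Z$ of at most $k$ nodes in the closed unit disc.*
2. *Given finitely many sequences $f$ of type $(\beta,\lambda)$, there is a set $Z$ of at most $k$ nodes in $(0,1)$ such that $d(f,Z)^2\lesssim\mathcal E_k$ for each of them.*

By Proposition 2.1, $I$ is finite. It is invertible, because $s_\alpha$ is bounded and nonzero while $s_\rho$ is unbounded. In each of the three problems, let $\psi^*$ be the efficient influence function. It is the relevant coordinate of $I^{-1}(s_\alpha,s_\rho)^t$, or $s_\alpha/I_{\alpha\alpha}$ when $\rho$ is known. The Cramér-Rao bound is $\|\psi^*\|^2$. The next lemma is the usual projection argument for moment estimators (see Hansen (1982)).

**Lemma 2.3.** *In each problem, $\delta(Z)\ge d(\psi^*,Z)^2/(2\|\psi^*\|^2)$. If $Z\subset(0,1)$ has at least two points, then $\delta(Z)\lesssim\sum_\tau d(s_\tau,Z)^2$, the sum being over the unknown parameters.*

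*Proof.* By the delta method, a GF estimator has asymptotic variance $\|\psi\|^2$, where $\psi(x)$ is the differential of $H$ applied to $(z_j^x-g(z_j))_j$. Thus $\psi\in\mathcal V_Z$.

The sequence $q$ is continuously differentiable in $(\alpha,\rho)$ as an element of $\ell^1$. Indeed, it is a convolution exponential of the Yule distribution, which is a mixture of fixed geometric distributions against the density $\rho v^{\rho-1}$. We may therefore differentiate the consistency equation. This shows that $\psi-\psi^*$ is orthogonal to the scores of the unknown parameters, hence to $\psi^*$. So
$$
\|\psi\|^2\ge\|\psi^*\|^2+d(\psi^*,Z)^2 .
$$
Since $d(\psi^*,Z)\le\|\psi^*\|$, the first claim follows.

For $Z\subset(0,1)$, let $D$ be the Jacobian matrix of $(g(z_j))_j$ in the unknown parameters, and $\Sigma$ the covariance matrix of $(z_j^X)_j$. Then $I_Z=D^t\Sigma^{-1}D$ is the Gram matrix of the projections of the scores on $\mathcal V_Z$. It differs from the Fisher information by at most $\sum_\tau d(s_\tau,Z)^2$ in norm. We may assume this sum is small, so that $I_Z$ is invertible.

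Let $\tilde\theta$ be the Hamon-Ycart estimator based on two of the nodes. When $\rho$ is known, take $\tilde\theta=\log\hat g_n(z_1)/(h(z_1)-1)$. Consider
$$
\tilde\theta+I_Z^{-1}D^t\Sigma^{-1}\big(\hat g_n(z_j)-g(z_j)\big)_j ,
$$
with $g$ and all matrices evaluated at $\tilde\theta$. Its coordinates are GF estimators. Its differential at the true value is $I_Z^{-1}D^t\Sigma^{-1}$, so its asymptotic covariance is $I_Z^{-1}$. The second claim follows. ∎

*Proof of Theorem 1.1.* Suppose both parameters are unknown. Both scores have type $(0,0)$, and $\psi^*$ has exact type $(0,0)$ as soon as its coefficient on $s_\rho$ is nonzero. That coefficient is $I_{\alpha\alpha}/\det I$ for $\rho$, and $-I_{\alpha\rho}/\det I$ for $\alpha$. When $\rho$ is known, $\psi^*$ has exact type (1.1). Propositions 2.1 and 2.2 and Lemma 2.3 give the result for large $k$. It extends to all $k$, because the losses are nonincreasing and at most $1$. ∎

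The comparison with Winsorization also follows from Proposition 2.1. The Fisher information of $\min(X,M)$ is
$$
I-\mathbb P(X\ge M)\operatorname{Cov}\big((s_\alpha,s_\rho)(X)\mid X\ge M\big).
$$
As $M\to\infty$, the conditional covariance tends to $\operatorname{diag}(0,\rho^{-2})$. The loss for $\rho$ is therefore of order $M^{-\rho}$. This is the order of $\delta^*_\rho(k)$ when $M=\sqrt k\exp(2\pi\sqrt{k/\rho})$.

## 3. Score functions

This section proves Proposition 2.1. The tail of $q_x$ is known (see Pakes (1993) and Keller and Antal (2015)). We need more, namely a representation of the scores with an exponentially small remainder.

Say that a sequence $(u_x)_{x\ge1}$ has *density* $\sigma$ if
$$
u_x=\int_0^{t_0}e^{-tx}\sigma(t)\,dt+O(e^{-cx}),
$$
where $\sigma$ is analytic in a sector, real on the real axis, and $O(|t|^{a-1})$ for some $a>0$. Sectors may shrink from one step to the next. We use four rules.

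- **R1.** For $a>0$, $x^{-a}$ has density $t^{a-1}/\Gamma(a)$. This relation can be differentiated in $a$.
- **R2.** A product of two sequences has density $\sigma_1*\sigma_2(t)=\int_0^t\sigma_1(s)\sigma_2(t-s)\,ds$.
- **R3.** If $u$ has a density and $1+u>0$, then $(1+u)^{-1}-1$ has a density.
- **R4.** Let $a,a'>0$. If $u$ has a density $O(|t|^{a+a'-1})$, then $x^{a'}u_x$ has a density $O(|t|^{a-1})$. If the first density is equivalent to $t^{a+a'-1}\log^\lambda(1/t)$ in the sector, the second is equivalent to $\frac{\Gamma(a+a')}{\Gamma(a)}t^{a-1}\log^\lambda(1/t)$.

The first two are immediate. For R3, a bound $|\sigma|\le C|t|^{a-1}$ gives
$$
|\sigma^{*l}|\le(C\Gamma(a))^l\,|t|^{la-1}/\Gamma(la).
$$
So $\sum_{l\ge1}(-1)^l\sigma^{*l}$ converges and is the density of a sequence $\tilde u$. By R2, $(1+u_x)(1+\tilde u_x)=1+O(e^{-cx})$, which proves R3.

For R4, take an integer $l>a'$. By R1 and R2, $x^{a'-l}u_x$ has a density $\sigma_1=O(|t|^{l+a-1})$. Cauchy's estimates give $\sigma_1^{(j)}=O(|t|^{l-j+a-1})$ in a smaller sector. Integrating by parts $l$ times shows that $x^{a'}u_x$ has density $\sigma_1^{(l)}$. Equivalents pass through the convolution by dominated convergence, and through the derivatives by Cauchy's estimates.

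**The probabilities.** The function $h$ is analytic off $[1,\infty)$. With $y=1-1/z$, for $|y|<1$ and $y\notin[0,1)$,
$$
h(z)-1=\rho y\int_0^1\frac{v^{\rho-1}}{v-y}\,dv=-\frac{\pi\rho}{\sin\pi\rho}(-y)^\rho+\rho\sum_{j\ge1}\frac{y^j}{\rho-j}.
$$
For $0<\rho<1$ this follows by writing $\int_0^1=\int_0^\infty-\int_1^\infty$. It extends analytically to $\operatorname{Re}\rho>0$, the poles at integers cancelling.

On the two sides of the cut, at $z=e^t$, we get $h-1=A\pm iB$, where $y=1-e^{-t}$ and
$$
A=-\pi\rho\cot(\pi\rho)\,y^\rho+\rho\sum_{j\ge1}\frac{y^j}{\rho-j},\qquad B=\pi\rho\,y^\rho .
$$
If $\rho$ is an integer, the two singular terms of $A$ combine into $\rho y^\rho\log(1/y)$. Both $A$ and $B$ extend analytically to $t$ in a sector. They are $O(|t|^\eta)$ for some $\eta>0$, uniformly for $\rho$ in a small complex disc. Near an integer this follows from the maximum principle in $\rho$.

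Deform the contour of Cauchy's formula for $q_x$ onto the circle $|z|=e^{t_0}$ and the two sides of the cut. This shows that $q$ has density
$$
\frac1\pi e^{\alpha A}\sin(\alpha B)=\alpha\rho\,t^\rho\,(1+\nu(t)),\qquad 1+\nu=\Big(\frac yt\Big)^\rho e^{\alpha A}\,\frac{\sin\alpha B}{\alpha B}.\tag{3.1}
$$
Here $\nu=O(|t|^\eta)$. This bound and the remainder $O(e^{-t_0x})$ are uniform for bounded complex $\alpha$ and for $\rho$ in a small complex disc. By Cauchy's formula, they can be differentiated in both parameters.

Put $C_*=\alpha\rho\Gamma(1+\rho)$. By R1 and R4,
$$
q_x=C_*x^{-1-\rho}(1+u_x),
$$
where $u$ has a density. In particular $u_x\to0$.

**The score for $\rho$.** Differentiating (3.1) and using R1 and R4 again,
$$
s_\rho(x)=\frac{\partial_\rho\log C_*-\log x+u'_x}{1+u_x},
$$
where $u'$ has a density. Multiplication by $\log x$ preserves the existence of a density: write $\log x=x^a\cdot x^{-a}\log x$ with $a$ small, and apply R4, R1 and R2. By R3, $s_\rho(x)+\log x$ is thus a constant plus a sequence with a density $\sigma$. Moreover,
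$$
-\log x=\text{const}+\int_0^{t_0}(e^{-tx}-1)\frac{dt}t+O(e^{-t_0x}).
$$
Hence (2.1) holds with $m(t)=1+t\sigma(t)$, which tends to $1$.

**The score for $\alpha$.** The sequence $\partial_\alpha q-q/\alpha$ has density $\alpha\rho t^\rho\partial_\alpha\nu$, and
$$
\partial_\alpha\nu=(1+\nu)\Big(A-\frac{\alpha B^2}3+O(|B|^4)\Big)\sim
\begin{cases}
-\pi\rho\cot(\pi\rho)\,t^\rho&\rho<1,\ \rho\neq1/2,\\
-(1+\alpha\pi^2/12)\,t&\rho=1/2,\\
t\log(1/t)&\rho=1,\\
\rho t/(\rho-1)&\rho>1.
\end{cases}
$$
Divide by $q_x$, using R4, R3 and R2. The factor $(1+u)^{-1}$ only adds a convolution of smaller order. So $s_\alpha-1/\alpha$ has a density $\sigma$ equivalent to a nonzero multiple of $t^{\beta-1}\log^\lambda(1/t)$, with $(\beta,\lambda)$ as in (1.1). Taking $m(t)=t\sigma(t)$ completes parts 1 and 2.

**The cross information.** For $x\ge1$, the function $\bar q_x=q_x/\alpha$ is entire in $\alpha$. Since $q_0$ and $\sum_{x\ge1}\bar q_x$ do not depend on $\rho$,
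$$
\frac{I_{\alpha\rho}}\alpha=\sum_{x\ge1}\partial_\alpha\bar q_x\;\partial_\rho\log\bar q_x .\tag{3.2}
$$
By (3.1), $\bar q_x\sim\rho\Gamma(1+\rho)x^{-1-\rho}$ uniformly on the complex parameter sets above. Near $\alpha=0$ this follows from the maximum principle. Also $\bar q_x>0$ for real $\alpha\ge0$.

On a complex neighbourhood of any $\alpha\ge0$, therefore, no $\bar q_x$ vanishes, and the terms of (3.2) are $O(x^{-1-\rho}\log(1+x))$. The sum is thus analytic in a neighbourhood of $[0,\infty)$.

Let $p$ be the Yule distribution, with generating function $h$. At $\alpha=0$ we have $\bar q=p$ and $\partial_\alpha\bar q=\frac12p*p-p$. The function
$$
\partial_\rho\log p_x=\frac1\rho-\sum_{j=1}^x\frac1{\rho+j}
$$
is strictly decreasing and has mean $0$ under $p$. Its mean under $p*p$ is therefore negative. So the sum in (3.2) is negative at $\alpha=0$, and its zeros cannot accumulate in $[0,\infty)$. This proves part 3. ∎

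## 4. Lower bounds

From now on,
$$
\gamma=\beta+\rho/2,\qquad\kappa=(1+\rho)/2 .
$$
The map $w=(1-z)/(1+z)$ sends the unit disc to the right half-plane. Let $w_i$ be the images of the nodes other than $\pm1$, and set
$$
\Pi(w)=\prod_i\frac{(w-w_i)(w-\bar w_i)}{(w+|w_i|)^2}.
$$
For $w>0$, the $i$-th factor is at least $\big(\frac{w-|w_i|}{w+|w_i|}\big)^2$. Newman's integral is
$$
\int_0^\infty\log\Big|\frac{w-1}{w+1}\Big|\,\frac{dw}w=-\frac{\pi^2}2 ,
$$
and its integrand is negative. Hence, over any interval,
$$
\int\log\Pi(e^{-u})\,du\ge-\pi^2k.\tag{4.1}
$$

Fix an integer $\ell>\kappa$. For integers $U\ge1$ and $j\ge0$, define
$$
\Delta_j=U+\sum_ie^{-|j+\log|w_i||},\qquad c_j=(U/\Delta_j)^\ell .
$$
The weights $c_j$ discount the scales at which nodes accumulate.

**Lemma 4.1.** *Let $f$ have exact type $(\beta,\lambda)$, and let $M=C_1U$, where $C_1$ is a fixed positive integer. There are $j_0\ge1$ and $c>0$, depending only on $f$, such that for every finite set $J$ of integers $j\ge j_0$,*
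$$
\sum_{j\in J}c_j\int_j^{j+1}u^\lambda e^{-\gamma u-3Me^{-u}}\,\Pi(e^{-u})\,du\ \lesssim\ U^\kappa|J|^{1/2}d(f,Z)+e^{-cM}.
$$

*Proof.* Let $\Omega(w)=\big(w/(1+w)^2\big)^{2\ell+1}$, and define
$$
\Phi_j(z)=z^M\,\Pi(w)\,\Omega(e^jw)=\sum_{x\ge M}\varphi_{j,x}z^x,\qquad
\Phi(z)=\sum_{j\in J}c_je^{-\rho j/2}\Phi_j(z)=\sum_{x\ge M}\varphi_xz^x .
$$
These are real rational functions with no pole in the closed disc. They vanish at $\pm1$ and at every node. Hence $\sum_x\varphi_x\psi(x)=0$ for all $\psi\in\mathcal V_Z$. Since $1/q_x\lesssim x^{2\kappa}$ for $x\ge1$,
$$
\Big|\sum_x\varphi_xf(x)\Big|\lesssim d(f,Z)\Big(\sum_xx^{2\kappa}\varphi_x^2\Big)^{1/2}.\tag{4.2}
$$

*The right side.* On the circle $z=e^{i\phi}$, the variable $w$ is imaginary. There each factor of $\Pi$ has modulus at most $1$. It can be written
$$
1-2(|w_i|+\operatorname{Re}w_i)\frac{w}{(w+|w_i|)^2}.
$$
Its image under $(w\partial_w)^l$, for $1\le l\le\ell$, is therefore $O(e^{-|\log|w/w_i||})$.

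Put $s=|j+\log|w||$. The sum of these bounds over $i$ is $O(e^s\Delta_j)$. By Leibniz's rule, $|(w\partial_w)^l\Pi|\lesssim(e^s\Delta_j)^l$. Also $|(w\partial_w)^l\Omega(e^jw)|\lesssim e^{-(2\ell+1)s}$. Finally,
$$
\partial_\phi=\frac i2\,(w-w^{-1})\,w\partial_w,\qquad |w|+|w|^{-1}\le2e^{j+s}.
$$
Together these give
$$
\big|\partial_\phi^l\big(\Pi(w)\Omega(e^jw)\big)\big|\lesssim(e^j\Delta_j)^l\,e^{-s},\qquad0\le l\le\ell .
$$
Since $|d\phi|\le2|dw|$, we have $\int e^{-2s}d\phi\lesssim e^{-j}$. Apply Parseval's identity for $l=0$ and $l=\ell$. As $M\lesssim Ue^j$, we obtain
$$
c_j^2\sum_x\Big(1+\frac x{Ue^j}\Big)^{2\ell}\varphi_{j,x}^2\lesssim e^{-j}.
$$
Because $0<\kappa<\ell$, the sum
$$
\sum_j\Big(\frac x{Ue^j}\Big)^{2\kappa}\Big(1+\frac x{Ue^j}\Big)^{-2\ell}
$$
is bounded uniformly in $x$ and $U$. The Cauchy-Schwarz inequality in $j$ then yields
$$
\sum_xx^{2\kappa}\varphi_x^2\lesssim\sum_{j\in J}(Ue^j)^{2\kappa}e^{-\rho j}e^{-j}=U^{2\kappa}|J|.\tag{4.3}
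$$

*The left side.* We have $|\varphi_x|\le\sup_{|z|=1}|\Phi|\lesssim1$ and $\Phi(1)=0$. By (2.1),
$$
\sum_x\varphi_xf(x)=\int_0^{t_0}\Phi(e^{-t})\,m(t)\,\frac{dt}t+O(e^{-cM}).
$$
After decreasing $t_0$ and changing the sign of $f$ if necessary, $m(t)\gtrsim t^\beta\log^\lambda(1/t)$ on $(0,t_0]$. Each $\Phi_j(e^{-t})$ is nonnegative.

In the $j$-th term, keep only those $t$ for which $w=\tanh(t/2)=e^{-u}$ with $j\le u\le j+1$. For $j\ge j_0$ they satisfy $2w\le t\le\min(3w,t_0)$, $\Omega(e^jw)\gtrsim1$ and $|dt|/t\asymp du$. The lemma now follows from (4.2) and (4.3). ∎

*Proof of Proposition 2.2, part 1.* Take $U=\lceil\pi\sqrt{2k/\gamma}\,\rceil$ and $J=\{j_0,\dots,j_0+U-1\}$. Then
$$
\sum_{j\in J}\log(1/c_j)\le\frac\ell U\sum_j(\Delta_j-U)\lesssim\frac kU\lesssim U .
$$
On $[j_0,j_0+U]$, the averages of $Me^{-u}$, $u$ and $\log u$ are respectively $O(1)$, $U/2+O(1)$ and $\log U+O(1)$. By Jensen's inequality and (4.1), the left side in Lemma 4.1 is at least a constant times
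$$
U^{1+\lambda}\exp\Big(-\frac{\gamma U}2-\frac{\pi^2k}U\Big)\ge U^{1+\lambda}e^{-\gamma U}.
$$
Choose $C_1$ with $cC_1>\gamma$, so that $e^{-cM}$ is negligible. Then
$$
d(f,Z)^2\gtrsim U^{2\lambda-\rho}e^{-2\gamma U}\asymp\mathcal E_k .\qquad∎
$$

The constant $\Lambda$ is the area under an envelope of straight lines. Set $\xi_1=2/\sqrt{\rho_1}$ and
$$
W(\xi)=\max_{\rho_1\le\rho\le\rho_2}\big(\sqrt\rho-\rho\xi/2\big)_+,\qquad0\le\xi\le\xi_1 .
$$
The maximum is reached at $\rho_2$ for $\xi\le\rho_2^{-1/2}$, and at $\rho_1$ for $\xi\ge\rho_1^{-1/2}$. In between, $W(\xi)=1/(2\xi)$. Hence
$$
\int_0^{\xi_1}W=\frac34+\frac14\log\frac{\rho_2}{\rho_1}+\frac14=\Lambda.\tag{4.4}
$$

*Proof of Theorem 1.2, part 2.* Fix a countable dense subset of $[\rho_1,\rho_2]$. For the statement about $\delta_\alpha$, exclude the countably many $\alpha$ such that $I_{\alpha\rho}=0$ for some $\rho$ in that subset. Choose in it a finite set $\mathcal R$ whose envelope $W_{\mathcal R}$, defined like $W$, has integral greater than $\Lambda'$.

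Put $L=\pi\sqrt{k/\Lambda'}$, and suppose that the conclusion fails for $Z=\{e^{-t_1},\dots,e^{-t_k}\}$. By Lemma 2.3,
$$
d(\psi^*,Z^{1/b(\rho)})\lesssim e^{-L\sqrt\rho}\qquad\text{for every }\rho\in\mathcal R .
$$
Fix $\rho\in\mathcal R$ and write $b=b(\rho)$. Apply Lemma 4.1 to $\psi^*$ and $Z^{1/b}$, with $U=\lceil\sqrt k\,\rceil$, $C_1$ large, and $J$ the set of integers in $[\log k,2L\xi_1]$. On that range $Me^{-u}\lesssim1$ and $c_j\ge(1+k)^{-\ell}$. So, for some constant $C$,
$$
\sum_{j\in J}\int_j^{j+1}e^{L\sqrt\rho-\rho u/2}\,\Pi(e^{-u})\,du\le k^C.\tag{4.5}
$$

We now remove the dependence on $b$. Let $\Pi_0(t)=\prod_i\big(\frac{t-t_i}{t+t_i}\big)^2$. The function $\log(\sinh x/x)$ is $1$-Lipschitz, so
$$
\Pi\big(\tanh(t/2)\big)=\prod_i\frac{\sinh^2((t-t_i/b)/2)}{\sinh^2((t+t_i/b)/2)}\ge e^{-2kt}\,\Pi_0(bt).
$$
In (4.5) we have $kt\lesssim1$. Replacing $u=-\log\tanh(t/2)$ by $-\log(bt)$ moves $u$ by a bounded amount, with Jacobian $\asymp1$. Sum the resulting inequalities over $\rho\in\mathcal R$, and use $\Pi_0\le1$ where $W_{\mathcal R}$ vanishes. For large $k$ and a new constant $C$,
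$$
\int_{2\log k}^{L\xi_1}\exp\big(LW_{\mathcal R}(u/L)\big)\,\Pi_0(e^{-u})\,du\le k^{C}.
$$
Inequality (4.1) also holds for $\Pi_0$. By Jensen's inequality,
$$
L^2\int_0^{\xi_1}W_{\mathcal R}-\pi^2k\le O(\sqrt k\log k).
$$
The left side is a fixed positive multiple of $k$. This is impossible for large $k$. ∎

## 5. Construction of the nodes

The nodes come from a trapezoidal rule for (2.1), after a change of variable. A few auxiliary nodes account for the small counts and for the powers of $x$ that have finite norm.

Let $f$ have type $(\beta,\lambda)$, and let $r\ge0$ be the largest integer strictly below $\rho/2$. Set
$$
T(\zeta)=\sum_{j\le r}\frac{(-\zeta)^j}{j!},\qquad R(\zeta)=e^{-\zeta}-T(\zeta).
$$
For $\operatorname{Re}\zeta\ge0$ and any $a\in[r,r+1]$, we have $|R(\zeta)|\lesssim|\zeta|^a$.

Write $t=\varepsilon e^v$ and $t_\pm=\varepsilon e^{v_\pm}$, where $t_0/e\le t_+\le t_0$ and $2\le v_+-v_-\le k$. The function $N$ that counts the nodes must satisfy the following conditions, for a constant $C_0$:

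- $N$ is analytic near the rectangle $Q=\{v_-\le\operatorname{Re}v\le v_+,\ |\operatorname{Im}v|\le\pi/2\}$, and real on the real axis;
- $|N''|\le C_0$ on $Q$, and $N'\ge\pi C_0+1$ on $[v_-,v_+]$;
- $N(v_-)$ and $N(v_+)$ belong to $\mathbb Z+\frac12$.

Let $M$ be an integer with $r\le M\le k$ and $Mt_+\ge2\pi^2N'(v_+)$. Let $Z$ contain the nodes
$$
\exp(-\varepsilon e^v)\quad\big(v\in[v_-,v_+],\ N(v)\in\mathbb Z\big),\qquad je^{-k}\ \text{ and }\ \exp(-je^{-k})\quad(1\le j\le M).\tag{5.1}
$$
Let $\chi_0$ be a translate of a fixed smooth function, equal to $1$ for $v\le v_+-1$ and to $0$ near $v_+$. With $K=e^{2\pi iN}/(1-e^{2\pi iN})$ and $\zeta=\varepsilon xe^v$, define
$$
E_2(x)=\int_{v_-}^{v_+}m(i\varepsilon e^v)\big[e^{-i\zeta}-\chi_0(v)T(i\zeta)\big]K(v+i\pi/2)\,dv .
$$

**Lemma 5.1.** *There are a constant $c>0$, depending only on $f$ and $\rho$, and a sequence $E_1$ such that*
$$
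d(f,Z)\lesssim\big\|(|E_1|+|E_2|)\mathbf 1_{x\ge M}\big\|+M^{-1-\rho/2}e^{-\pi^2N'(v_+)}+e^{-cM}.
$$
*For $x\ge M$ and each fixed $a\in(r,\rho/2]$,*
$$
|E_1(x)|\lesssim t_-^\beta\log^\lambda(1/t_-)\,(t_-x)^a,\qquad
|E_2(x)|\lesssim\int_{v_-}^{v_+}|m(i\varepsilon e^v)|\,\zeta^a\,e^{-\pi^2N'(v)}\,dv.\tag{5.2}
$$

*Proof.* On $Q$, Taylor's formula gives
$$
|N(v+iy)-N(v)-iyN'(v)|\le C_0y^2/2\le|y|N'(v)/4 .
$$
So $N$ is real only on the real axis, and its distance to $\mathbb Z$ is bounded below on $\partial Q$. Let $\mathcal C$ be the upper half of $\partial Q$, run from $v_-$ to $v_+$. On $\mathcal C$,
$$
|K(v+iy)|\lesssim e^{-2\pi yN'(v)}.\tag{5.3}
$$
Let $F$ be analytic near $Q$ and real on the real axis. The residue theorem for $F\cot(\pi N)$ gives
$$
\int_{v_-}^{v_+}F\,dv=\sum_{N(v)\in\mathbb Z}\frac{F(v)}{N'(v)}-2\operatorname{Re}\int_{\mathcal C}FK\,dv .
$$
Apply this to $F=m(t)e^{-tx}$ in (2.1). It follows that $f$ is the sum of an element of $\mathcal V_Z$, a polynomial in $x$ of degree at most $r$ with coefficients $O(k)$, and
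$$
E(x)=\int_{-\infty}^{v_-}m(t)R(tx)\,dv-2\operatorname{Re}\int_{\mathcal C}m(t)\big[e^{-tx}-\chi_0(\operatorname{Re}v)T(tx)\big]K\,dv+O(e^{-cx}).
$$

*The three sides.* Let $E_1$ be the first integral together with the contribution of the left side of $\mathcal C$. The bound on $R$ gives the first half of (5.2).

The top side contributes $-2\operatorname{Re}E_2$. For $x\ge M$, the bracket in $E_2$ is $O(\zeta^a)$: either $\chi_0=1$ and it equals $R(i\zeta)$, or $\zeta\ge1$. With (5.3), this gives the second half of (5.2).

On the right side $\chi_0=0$. Put $\operatorname{Im}v=\pi/2-s$. For $x\ge M$, the integrand is at most a constant times
$$
\exp\big(-t_+x\sin s-(\pi^2-2\pi s)N'(v_+)\big)\le\exp\big(-\pi^2N'(v_+)-st_+x/\pi\big).
$$
So this side contributes $O(e^{-\pi^2N'(v_+)}/x)$. Its norm on $x\ge M$ is bounded by the second term in the lemma.

*The auxiliary nodes.* It remains to approximate the polynomial and $E\,\mathbf 1_{x<M}$. Note that $E(x)=O(k^{r+2})$ for $x<M$.

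For $j<M$, take the divided difference of $z\mapsto z^x$ at $e^{-k},\dots,(j+1)e^{-k}$. It belongs to $\mathcal V_Z$ and vanishes for $x<j$. For $x\ge j$ it is the complete symmetric polynomial of degree $x-j$ in those nodes. It thus equals $1$ at $x=j$, and is at most $(M^2e^{-k})^{x-j}$ for $x>j$. So it is uniformly within $k^2e^{-k}$ of $\mathbf 1_{x=j}$.

For $1\le j\le r$, the sequence $e^{jk}(1-\exp(-xe^{-k}))^j$ belongs to $\mathcal V_Z$. It differs from $x^j$ by at most
$$
x^j\min(1,jxe^{-k})\lesssim x^ae^{-(a-r)k}.
$$
For $a<\rho/2$, the sequence $x^a$ has finite norm. All these errors are $O(e^{-ck})$ for some $c>0$, and $M\le k$. ∎

*Proof of Theorem 1.2, part 1.* Choose $\Lambda<\Lambda''<\Lambda'$. By (4.4), there is a polynomial $P>W$ on $[0,\xi_1]$ whose integral is less than $\Lambda''$. Set
$$
L=\pi\sqrt{k/\Lambda''},\qquad\varepsilon=1,\qquad M=\lceil k^{2/3}\rceil,\qquad N(v)=-\frac{L^2}{\pi^2}\int_0^{-v/L}P(\xi)\,d\xi .
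$$
Let $Z_k$ consist of the nodes (5.1), with $v$ ranging over $[-L\xi_1,0]$. This set does not depend on $(\alpha,\rho)$. For large $k$ it has at most $k$ points.

Now fix $(\alpha,\rho)$, and let $f$ be either score, regarded as having type $(0,0)$. The function $N''$ is bounded on the rectangle, $N'\asymp L$, and
$$
\pi^2N'(v)=LP(-v/L)\ge L\sqrt\rho+\rho v/2 .
$$
Let $v_-$ and $v_+$ be the first and last points of $[-L\xi_1,\log t_0]$ at which $N\in\mathbb Z+\frac12$. Lemma 5.1 applies for large $k$. Since $\rho\xi_1/2\ge\sqrt\rho$, it gives, for any fixed $a\in(r,\rho/2)$,
$$
d(f,Z_k)\lesssim L\exp\big(-L\sqrt\rho+(\rho/2-a)L\xi_1\big).
$$
Take $a$ close to $\rho/2$ and apply Lemma 2.3. ∎

The exact order requires a logarithmic correction to the linear density of nodes. Take
$$
N(v)=\frac1{\pi^2}\Big(\frac{\gamma v^2}2-\kappa(v\log v-v)\Big),\qquad\text{so that}\quad e^{-\pi^2N'(v)}=v^\kappa e^{-\gamma v}.\tag{5.4}
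$$
Let $v_-=v_0$ be a large constant and $v_+=V$, both with $N\in\mathbb Z+\frac12$. Let $\varepsilon=t_0e^{-V}$ and $M=\lceil C_2V\rceil$, where $C_2$ is a large constant. The bound (5.2) on $E_2$ then loses a power of $V$. The next lemma, proved in the appendix, recovers it from the oscillation of the integrand.

**Lemma 5.2.** *With these choices, $|E_2(x)|\lesssim\varepsilon^\beta V^\lambda(\varepsilon x)^{\rho/2}$ for all $x\ge M$.*

*Proof of Proposition 2.2, part 2.* Use the same $t_0$, $v_0$ and $C_2$ for all the sequences. Let $V$ be the largest number such that $N(V)\in\mathbb Z+\frac12$ and $N(V)+2M\le k$. There are then at most $k$ nodes, and $k=N(V)+O(V)$. This gives
$$
2\gamma\pi^2k=(\gamma V-\kappa\log V)^2+O(V),
$$
and therefore
$$
\gamma V=\pi\sqrt{2\gamma k}+\kappa\log V+O(1).\tag{5.5}
$$
Fix $a\in(r,\rho/2)$. By (5.2) and Lemma 5.2, for $x\ge M$,
$$
|E_1(x)|+|E_2(x)|\lesssim\varepsilon^\beta V^\lambda\min\big((\varepsilon x)^{\rho/2},(\varepsilon x)^a\big).
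$$
Square this, multiply by $x^{-1-\rho}$, and sum separately over $x\le1/\varepsilon$ and $x>1/\varepsilon$. The result is $O(V^{1+2\lambda}\varepsilon^{2\gamma})$. The other two terms in Lemma 5.1 are $O(e^{-\gamma V})$ if $cC_2\ge\gamma$. By (5.5),
$$
d(f,Z)^2\lesssim V^{1+2\lambda}e^{-2\gamma V}\asymp V^{2\lambda-\rho}e^{-2\pi\sqrt{2\gamma k}}\asymp\mathcal E_k .\qquad∎
$$

## Appendix A. Proof of Lemma 5.2

Let $\phi=2\pi N$, with $N$ given by (5.4). The function
$$
N(v+i\pi/2)-N(v)-\frac{i\pi}2N'(v)
$$
is bounded on $[v_0,\infty)$, and so is each of its derivatives. By Cauchy's estimates, $m(i\varepsilon e^v)$ and each of its derivatives in $v$ are $O(\varepsilon^\beta V^\lambda e^{\beta v})$ on $[v_0,V]$. Since $K=e^{2\pi iN}+e^{2\pi iN}K$, we get
$$
m(i\varepsilon e^v)K(v+i\pi/2)=\varepsilon^\beta V^\lambda\Big(G(v)e^{i\phi(v)}+O\big(v^{2\kappa}e^{-(\gamma+\rho/2)v}\big)\Big),
$$
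where $G$ and each of its derivatives are $O(v^\kappa e^{-\rho v/2})$.

The bracket in $E_2$ is $O(\zeta^{\rho/2})$, and
$$
\zeta^{\rho/2}e^{-\rho v/2}=(\varepsilon x)^{\rho/2}.
$$
So the remainder term contributes $O(\varepsilon^\beta V^\lambda(\varepsilon x)^{\rho/2})$. It remains to show that
$$
\int_{v_0}^VGe^{i\phi}\big[e^{-i\zeta}-\chi_0T(i\zeta)\big]\,dv=O\big((\varepsilon x)^{\rho/2}\big).\tag{A.1}
$$

Put $c_1=\gamma/(4\pi)$. Take $v_0\ge2$ so large that $\phi'(v)\ge4c_1v$ and $c_1v\ge1+2|\phi''(v)|$ for all $v\ge v_0$. Let $\chi(v)=\chi_1(\zeta/(c_1v))$, where $\chi_1$ is smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Each derivative of $\chi$ is bounded uniformly in $\varepsilon x$. If $C_2$ is large and $x\ge M$, then $\chi=0$ on $[V-1,V]$. The bracket therefore splits as
$$
\chi R(i\zeta)-(1-\chi)\chi_0T(i\zeta)+(1-\chi)e^{-i\zeta}.\tag{A.2}
$$

We use two standard estimates for $\int Fe^{iS}dv$ with $S$ real (see Stein (1993), chapter VIII, §1).

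- **(a)** Suppose $F$ vanishes near $V$, and $F$ and each of its derivatives are $O(v^{\kappa+1})$. Suppose that on the support of $F$, $S'\gtrsim v$ and each derivative of $S$ is $O(v)$. Then the integral over $[v_0,V]$ is $O(1)$. Indeed, each integration by parts gains a factor $1/v$ and leaves a bounded term at $v_0$. After more than $\kappa+2$ steps, the bound is integrable on $[v_0,\infty)$.
- **(b)** If $|S''|\ge\mu>0$ on an interval, the integral over that interval is $O\big(\mu^{-1/2}(\sup|F|+\int|F'|)\big)$. This is van der Corput's lemma.

*First term of (A.2).* Write
$$
R(i\zeta)=\frac{(-i\zeta)^{r+1}}{r!}\int_0^1(1-s)^re^{-is\zeta}\,ds .
$$
On the support of $\chi$ we have $\zeta\le2c_1v$. So the phase $\phi-s\zeta$ satisfies the conditions of (a), uniformly in $s$. Since $0\le r+1-\rho/2<1$, the amplitude $G\chi\zeta^{r+1}$ and its derivatives are $O((\varepsilon x)^{\rho/2}v^{\kappa+1})$. Estimate (a) gives the required bound.

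*Second term.* Here $\zeta\ge c_1v\ge1$, so $T(i\zeta)$ and its derivatives in $v$ are $O(\zeta^{\rho/2})$. Estimate (a), with phase $\phi$, again gives the required bound.

*Third term.* It is supported where $\zeta\ge c_1v$. This set is an interval, on which $\zeta/v$ grows at least geometrically. There the phase $\phi-\zeta$ has second derivative at most $-\zeta/2$. Cut the interval into pieces of length $1$, the last one possibly shorter. By (b), the piece starting at $v$ contributes at most a constant times
$$
\zeta^{-1/2}v^\kappa e^{-\rho v/2}=(\varepsilon x)^{\rho/2}(v/\zeta)^\kappa .
$$
These bounds decrease geometrically, and $v/\zeta\le1/c_1$. Their sum is $O((\varepsilon x)^{\rho/2})$. This proves (A.1). ∎
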